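# Submodular function minimization by repeated sorting

Claude

*Autonomous unpublished manuscript*

A short proof is given of Cunningham's theorem that an integer-valued submodular function on an $n$-element set, with values in $[-M,M]$, can be minimized combinatorially in pseudo-polynomial time. We show that $Mn^2$ rounds of sorting and adding a greedy vector suffice. This takes $O(Mn^3\log n)$ steps, where the original bound was $O(Mn^6\log Mn)$.

## 1. Introduction

Throughout, $E$ is a set of $n\ge 2$ elements, and $g$ is a real function on its subsets which is *submodular*:
$$g(A\cup B)+g(A\cap B)\le g(A)+g(B)\qquad (A,B\subseteq E).$$
We seek a set on which $g$ is least. The values of $g$ come from an oracle, and an oracle call, an arithmetic operation or a comparison counts as one step.

Grötschel, Lovász and Schrijver [5] solved this problem with the ellipsoid method. The main theorem of Cunningham [3] is that, when $g$ is integer-valued and $|g|\le M$ for a given positive integer $M$, a combinatorial algorithm solves it in $O(Mn^6\log Mn)$ steps. His proof uses a reduction to polymatroids, the posets of their extreme points, augmenting paths, and linear algebra to keep a convex combination short.

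Strongly polynomial combinatorial algorithms were later found by Schrijver [9] and by Iwata, Fleischer and Fujishige [6]. Iwata and Orlin [7] dispensed with flows and linear algebra, using distance labels on a convex combination of extreme points. The subgradient and minimum-norm-point methods have shorter analyses [1, 2], but the resulting bounds are quadratic in $M$, so they do not give Cunningham's bound.

The work closest to this note is the recent strongly polynomial algorithm of Kamiyama [8]. It builds a digraph of implications valid for all minimizers. Each arc is found by repeatedly updating priorities with greedy vectors and sorting them subject to the arcs already known.

Here we prove Cunningham's theorem, under the same hypotheses, with the bound $O(Mn^3\log n)$. Two ingredients are borrowed. The iteration is, up to sign, Kamiyama's update when there are no arcs. It is also the conditional gradient method for the minimum-norm base (see [1]), with step size $1/t$. The potential function is adapted from [8, Lemma 3.12], where it is defined on the complement of a minimizer and estimated by interpolating between two initial segments of an ordering. Its penalty term is the cut function of a complete graph, which also underlies the relaxation in [6].

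The simplification comes from one observation: *a set attaining the potential after a round is an initial segment of the ordering used in that round.* This replaces the interpolation, and it compares the best value seen directly with the minimum. No digraph, contraction or constrained sorting remains. Nor do we use a min–max theorem or any fact about polyhedra. Unlike the bounds of [6–9], ours is only pseudo-polynomial.

## 2. Preliminaries

For $z\in\mathbf R^E$ and $A\subseteq E$, write $z(A)=\sum_{e\in A}z_e$. The hypothesis $|g|\le M$ will be used only through its consequence
$$|g(A\cup\{e\})-g(A)|\le 2M\qquad(A\subseteq E,\ e\in E).\tag{1}$$
Subtracting a constant from $g$ affects neither (1), nor submodularity, nor the minimizers. We therefore assume from now on that $g(\emptyset)=0$.

The *initial segments* of an ordering $e_1,\dots,e_n$ of $E$ are the sets $S_i=\{e_1,\dots,e_i\}$ for $0\le i\le n$. The *greedy vector* $v$ of the ordering is defined by
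$$v_{e_i}=g(S_i)-g(S_{i-1})\qquad(1\le i\le n).$$
The following fact, due to Edmonds [4], is the only use of submodularity in the proof.

**Lemma 2.1.** *The greedy vector satisfies $v(A)\le g(A)$ for every $A\subseteq E$, with equality when $A$ is an initial segment.*

**Proof.** If $e_i\in A$, submodularity applied to $A\cap S_i$ and $S_{i-1}$ gives
$$v_{e_i}\le g(A\cap S_i)-g(A\cap S_{i-1}).$$
If $e_i\notin A$, the right side is zero. Summing over $i$ gives $v(A)\le g(A)$. For an initial segment, the sum $v(S_i)$ telescopes to $g(S_i)$. ∎

## 3. A sorting algorithm

Start with the vector $z=0$, and repeat the following *round*.

> Order $E$ by nondecreasing $z_e$, breaking ties arbitrarily. Add the greedy vector of this ordering to $z$.

Each round evaluates $g$ on the initial segments of its ordering. The output $B$ is a set of least value among the initial segments from all rounds.

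**Theorem 3.1.** *Let $g$ be submodular and satisfy (1), where $M$ is a positive integer. After $t\ge1$ rounds,*
$$g(B)\le g(X)+\frac{3Mn^2}{4t}\qquad\text{for every }X\subseteq E.$$
*In particular, if $g$ is integer-valued, then $B$ minimizes $g$ after $Mn^2$ rounds.*

**Proof.** Let $B$ be the output after $t$ rounds. Define
$$c(A)=3M\,|A|\,(n-|A|),\qquad \varphi(z)=\min_{A\subseteq E}\bigl(z(A)+c(A)\bigr).$$
Then $0\le c(A)\le 3Mn^2/4$ and $\varphi(0)=0$. We claim that a round which takes $z$ to $z'=z+v$ satisfies
$$\varphi(z')\ge\varphi(z)+g(B).\tag{2}$$

Let $A$ attain the minimum defining $\varphi(z')$, and consider any $a\in A$ and $b\in E\setminus A$. Comparing $A$ with $A\setminus\{a\}$ and with $A\cup\{b\}$ gives
$$-z'_a\ge c(A)-c(A\setminus\{a\}),\qquad z'_b\ge c(A)-c(A\cup\{b\}).$$
The right sides add up to $6M$, because $k(n-k)$ has second difference $-2$ as a function of $k$. Thus $z'_b-z'_a\ge 6M$. Since $|v_a|,|v_b|\le 2M$ by (1), it follows that $z_b>z_a$, so $a$ precedes $b$ in the ordering of this round.

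Hence $A$ is an initial segment of that ordering, as it also is when $A=\emptyset$ or $A=E$. Therefore $v(A)=g(A)\ge g(B)$, and
$$\varphi(z')=z(A)+c(A)+v(A)\ge\varphi(z)+g(B),$$
which is (2).

Now let $z$ be the vector after $t$ rounds. Summing (2) over the rounds gives, for every $X\subseteq E$,
$$t\,g(B)\le\varphi(z)\le z(X)+3Mn^2/4.\tag{3}$$
As $z$ is a sum of $t$ greedy vectors, Lemma 2.1 gives $z(X)\le t\,g(X)$, and the stated inequality follows. For $t=Mn^2$ it reads $g(B)\le g(X)+3/4$, which for integers means $g(B)\le g(X)$. ∎

A round consists of one sort, $n$ oracle calls, and $O(n)$ further steps. An integer-valued submodular function with $|g|\le M$ is therefore minimized with $O(Mn^3)$ oracle calls and $O(Mn^3\log n)$ steps in all. The algorithm stores $O(n)$ integers, each of absolute value $O(M^2n^2)$, and its only arithmetic is addition, subtraction and comparison. With any fixed rule for ties it is deterministic. This proves Cunningham's theorem.

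## 4. Remarks

**4.1. A certificate of optimality.** The algorithm of [3] ends with a convex combination of extreme points which certifies its answer. Here the average $z/t$ does the same. Put $\ell=\sum_{e\in E}\min(z_e,0)$. After $t$ rounds, $\ell\le z(X)\le t\,g(X)$ for every $X$. So for integer-valued $g$, the inequality
$$\ell>t\,(g(B)-1)$$
proves that $B$ is a minimizer. Taking $X=\{e:z_e<0\}$ in (3) shows that this inequality holds whenever $t>3Mn^2/4$. If it is used as the stopping rule, the algorithm need not be told $M$.

**4.2. The polymatroid form.** Cunningham works with functions $f(A)+x(E\setminus A)$. Here $f$ is integer-valued, nondecreasing and submodular, with $f(\emptyset)=0$ and $f(A)\le M(|A|+1)$, and $x$ is an integer vector with $0\le x_e\le M$. Adding an element $e$ to a set raises $f$ by an amount between $0$ and $f(\{e\})\le 2M$. Such functions thus satisfy (1), and Theorem 3.1 applies with the same $M$.

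**4.3. A maximizing vector.** For the same $f$ and $x$, it is shown in [3, Section 4.2] how to find an integer vector $y$ maximizing $y(E)$ subject to $0\le y\le x$ and $y(A)\le f(A)$ for all $A$. A standard argument obtains one from $n$ applications of Theorem 3.1. Start with $y=0$, and for each $e$ in turn raise $y_e$ to
$$\min\Bigl(x_e,\ \min_{A\ni e}\bigl(f(A)-y(A)\bigr)\Bigr).$$
The inner minimum is that of an integer-valued submodular function on the subsets of $E\setminus\{e\}$, and this function satisfies (1).

The vector $y$ stays integral and feasible. At the end, each $e$ either has $y_e=x_e$ or lies in a *tight* set, that is, a set $A$ with $y(A)=f(A)$. By submodularity and feasibility, the union $U$ of the tight sets is tight. Hence $y(E)=f(U)+x(E\setminus U)$, a value which no feasible vector can exceed.
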